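# Lower Bounds for Symmetric Routing and Directed Multicuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study routing in directed graphs with *symmetric* demands, where each terminal pair needs a path in each direction. Fractional symmetric flows obey nearly the same approximate max-flow min-cut theorems as undirected flows, and the hardness bounds known for routing them with congestion were inherited from undirected graphs.

We show that the minimum congestion is hard to approximate within $\Omega(\sqrt{\log n/\log\log n})$, unless NP has randomized quasi-polynomial time algorithms. This improves exponentially on the undirected bound of $\Omega(\log\log n/\log\log\log n)$. Under the same assumption, the maximum number of routable pairs is hard to approximate within $\log^{1-\epsilon}n$, even with any constant congestion. We also prove an unconditional $\Omega(\sqrt{\log n/\log\log n})$ integrality gap for congestion.

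We then consider directed multicuts. The gap between minimum-ratio multicuts and concurrent symmetric flows can be $\Omega(\log n/\log\log n)$ in planar graphs of treewidth 3. The gap between minimum multicuts and maximum symmetric multiflows can be as large in graphs of treewidth 4.

## 1 Introduction

### Symmetric Routing

Given a graph and a set of node pairs, the *congestion minimization* problem is to connect every pair by a path so that the largest number of paths on an edge is as small as possible. Randomized rounding gives an $O(\log n/\log\log n)$ approximation [15]. In directed graphs this is optimal under standard complexity assumptions, by work of Andrews and Zhang [3] and of Chuzhoy, Guruswami, Khanna and Talwar [6]. In undirected graphs the known hardness is only $\Omega(\log\log n/\log\log\log n)$ [2, 1].

Klein, Plotkin, Rao and Tardos [13] studied a model that lies between the two. The graph is directed, but whatever is sent from a source to its sink must also be sent back. They proved that such symmetric flows are within polylogarithmic factors of the corresponding multicuts, as undirected flows are. This raised the question of how far symmetric demands make a directed graph behave like an undirected one.

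Later results supported the analogy. Chekuri and Ene [4] gave a polylogarithmic approximation with constant congestion for all-or-nothing symmetric flows. Chekuri, Ene and Pilipczuk [5] did the same for integral routing in planar directed graphs. As far as we know, the best hardness bounds for symmetric routing with congestion have remained the undirected ones.

We show that a substantial part of the directed hardness survives. Assume that NP has no randomized quasi-polynomial time algorithms. Then the following hold, even for instances in which all demands can be routed on edge-disjoint paths.

- The congestion needed to route symmetric pairs is hard to approximate within $\Omega(\sqrt{\log n/\log\log n})$.
- For fixed $0\le\beta<1/2$ and $\epsilon>0$, the number of routable pairs is hard to approximate within $\log^{1-2\beta-\epsilon}n$, even with congestion $O(\log^\beta n)$. For constant congestion $c$, the undirected bound is $\log^{(1-\epsilon)/(c+1)}n$ [1]. Our exponent does not decrease with $c$.
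- If a demand is a set of at most $\log n$ terminals, to be visited by a closed walk in any order, the congestion is hard to approximate within $\Omega(\log n/(\log\log n)^2)$.

We do not prove a matching upper bound for pairs. The best ratio we know for congestion is still that of randomized rounding.

All three results follow from one transformation of directed instances into symmetric ones. Adding an edge from each sink to its source does not work, because a path can then reach its destination through the return edges of other pairs. Instead, we place copies of the directed instance at the nodes of a graph of large girth. Each demand leaves through one copy and returns through another. A short route must turn back at some node, and to do so it must connect a source to its own sink in that copy. Few routes can do this in a hard instance, and there is capacity for only a few long routes.

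The use of girth to limit unintended routes is due to Andrews and Zhang (see [2]). Krivelevich et al. [14] applied it to directed cycle packing. Our transformation differs in treating the directed instance as a black box, which may contain arbitrarily many short unintended routes.

### Directed multicuts

For $k$ pairs, the flow-cut gaps proved in [13] are $O(\log^2k)$ for minimum multicuts and $O(\log^3k)$ for minimum-ratio multicuts. The first was improved to $O(\log k\log\log k)$ by Even, Naor, Rao and Schieber [9], using a technique of Seymour [17]. Kawarabayashi and Sidiropoulos [11] obtained polylogarithmic bounds in planar directed graphs without assuming symmetry.

Restricted classes of undirected graphs admit better bounds. The multicut gap is constant when a fixed minor is excluded [12, 18], and the ratio gap is $O(\sqrt{\log n})$ in planar graphs [16]. We show that neither statement extends to symmetric demands. The ratio gap can be $\Omega(\log n/\log\log n)$ in planar graphs of treewidth 3, and the multicut gap can be as large in graphs of treewidth 4. The examples use recursive substitution of two-terminal networks with demands at every level, as in [10].

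### Running Times

The transformation is deterministic, and takes quasi-polynomial time for the parameters we need. The only outside result used in our proofs is the hardness theorem of [6]. The integrality gaps and flow-cut gaps are self-contained and need no complexity assumption.

## 2 Symmetric Routing

In this section we describe the transformation and apply it twice. Hard directed instances give the hardness results, and directed instances with a large integrality gap give unconditional bounds.

### 2.1 Definitions

All graphs in this section are directed, have unit capacities, and may have parallel edges. The *size* of an instance is its total number of nodes, edges and demands. Logarithms are to base 2.

A *one-way instance* consists of a graph and pairs $(s_i,t_i)$, $1\le i\le k$. A pair is served by a path from $s_i$ to $t_i$. In a *symmetric instance* each demand is a set of terminals, and is served by a closed walk that visits all of them. For two terminals this amounts to a path in each direction.

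A *routing* serves some of the demands. Its *congestion* is the largest number of times that an edge is traversed. A *fractional routing* gives every demand a probability distribution on the walks that serve it. Its congestion is the largest expected number of traversals of an edge.

A one-way instance is *$(c,\delta)$-blocked* if every routing of congestion at most $c$ serves at most $\delta k$ pairs.

### 2.2 From one-way demands to symmetric demands

**Theorem 2.1** *Let $I$ be a one-way instance of size $N$ with $k\ge2$ pairs. Let $g,D,d$ be positive integers, and let $r=2^d$. In time polynomial in $DN^{g+d}$ one can construct a symmetric instance $J$, with $r$ terminals per demand and size $N\le n\le DN^{O(g+d)}$, that has the following properties.*

*(a) If all pairs of $I$ can be routed with congestion 1, then so can all demands of $J$. If $I$ has a fractional routing of congestion at most $1/D$, then so does $J$.*

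*(b) If $I$ is $(c,\delta)$-blocked, then the fraction of the demands of $J$ served by any routing of congestion at most $c$ is at most*

$$cD\left(2\delta+\frac1{gr}\right).\tag{1}$$

Pairs correspond to $r=2$, and the hardness results use only $D=1$. We start with a bipartite version of the greedy construction of graphs of large girth, which goes back to Erdős and Sachs [7].

**Lemma 2.2** *Let $M=2k^{2g}$. In time polynomial in $M$ one can find a simple undirected bipartite graph $\Gamma$ with $M$ nodes on each side, maximum degree at most $k$, at least $kM/2$ edges, and no cycle of length at most $2g$.*

*Proof:* Start with no edges. While possible, join a left node and a right node that both have degree less than $k$ and are at distance at least $2g+1$. No short cycle is created.

If every left node ends with degree $k$, we are done. Otherwise, take a left node of smaller degree. At most $k+\cdots+k^{2g-1}\le M/2$ right nodes lie within distance $2g-1$ of it. Every other right node has degree $k$, since the process has stopped. ∎

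The demands of $J$ are indexed by

$$X=E(\Gamma)\times\{1,\ldots,k\}^{d-1}.$$

Write an index as $x=(e;x_0,\ldots,x_{d-2})$. When $r=2$, an index is just an edge of $\Gamma$. For each *layer* $\ell\in\{0,\ldots,r-1\}$, partition $X$ into *blocks* as follows.

- In layer $0$, two indices are in the same block if their edges have the same left end and their other coordinates agree.
- In layer $r/2$, two indices are in the same block if their edges have the same right end and their other coordinates agree.
- In any other layer $\ell$, let $2^j$ be the largest power of two dividing $\ell$, so that $j\le d-2$. Two indices are in the same block if they differ at most in $x_j$.

Every block has at most $k$ elements. Layers $0$ and $r/2$ have at most $Mk^{d-1}$ blocks each, and every other layer has $|X|/k$. Hence no layer has more than $2|X|/k$ blocks.

Create a *terminal* $v(\ell,x)$ for every layer $\ell$ and every $x\in X$, taking layers modulo $r$. For each block of layer $\ell$, create a separate copy of $I$ and assign distinct pairs of this copy to the elements of the block. If $x$ is assigned $(s_i,t_i)$, add $D$ parallel *entry edges* from $v(\ell,x)$ to $s_i$, and $D$ parallel *exit edges* from $t_i$ to $v(\ell+1,x)$. Demand $x$ is the set

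$$\{v(0,x),\ldots,v(r-1,x)\}.$$

Every walk between terminals is a concatenation of *passes*. A pass in layer $\ell$ consists of an entry edge, a walk inside one copy, and an exit edge. It leads from some $v(\ell,x)$ to some $v(\ell+1,y)$, where $x$ and $y$ are in the same block of layer $\ell$. Call the pass *straight* if $x=y$. A straight pass connects a source of the copy to its own sink.

**Lemma 2.3** *A walk between two different terminals of the same demand either contains a straight pass or consists of more than $gr$ passes.*

*Proof:* Suppose that the walk has $p$ passes, none of them straight. Their layers are, modulo $r$, consecutive integers $\ell,\ldots,\ell+p-1$. Each pass changes exactly one coordinate of the current index, and the final index equals the initial one.

Assume first that none of these integers is a multiple of $r/2$. Let $2^j$ be the largest power of two dividing any of them. It divides only one of them, since between two odd multiples of $2^j$ lies a multiple of $2^{j+1}$. Thus $x_j$ changes exactly once, a contradiction. (This is the standard conflict-free coloring of intervals; see [8].)

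So $q\ge1$ of the integers are multiples of $r/2$. Let $e_0,e_1,\ldots,e_q=e_0$ be the successive values of the edge coordinate. Consecutive edges in this sequence are distinct, and they share alternately their left and their right ends. They therefore form a walk in $\Gamma$ that never immediately retraces an edge.

In a forest such a walk cannot repeat an edge. Since $e_q=e_0$, the edges $e_0,\ldots,e_{q-1}$ contain a cycle, and so $q\ge2g+1$. It follows that

$$p\ge(q-1)\frac r2+1>gr.\qquad∎$$

*Proof of Theorem 2.1:* There are at most $r|X|$ copies of $I$, and $|X|\le2k^{2g+d}$. This gives the bounds on size and running time.

For (a), use the given routing of $I$ in every copy. Demand $x$ makes one straight pass in each layer, along the route of the pair assigned to it. No two demands share an entry edge or an exit edge. In the fractional case, divide the flow equally among each set of $D$ parallel edges.

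For (b), consider a routing of congestion at most $c$ that serves $Q\subseteq X$. On each closed walk, mark one visit to each terminal of its demand. The marks divide the walk into $r$ *legs*, each joining two different terminals of that demand. There are $r|Q|$ legs in all.

Each terminal has exactly $D$ outgoing edges, so at most $cD$ passes start there. In particular, the routing contains at most $cDr|X|$ passes. By Lemma 2.3, the number of legs without a straight pass is at most

$$\frac{cDr|X|}{gr}=\frac{cD|X|}{g}.\tag{2}$$

Now fix a copy of $I$. For each of its pairs that is used by a straight pass, extract a source-sink path from one such pass. These paths form a routing in $I$ of congestion at most $c$, so at most $\delta k$ pairs are used. Each is used by at most $cD$ straight passes. Since there are at most $2r|X|/k$ copies, the number of legs that contain a straight pass is at most

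$$2cD\delta r|X|.\tag{3}$$

Adding (2) and (3) and dividing by $r|X|$ gives (1). ∎

### 2.3 Hardness of approximation

We use the following case of the theorem of Chuzhoy, Guruswami, Khanna and Talwar, in its version with perfect completeness. Measuring instances by size instead of by number of nodes changes only the constants.

**Theorem 2.4** [6] *There are constants $\alpha_0,\gamma>0$ such that, for every fixed $0<\alpha\le\alpha_0$, there is a randomized quasi-polynomial time reduction from SAT to the following problem. Given a one-way instance of size $N$, and with $c=\lfloor\alpha\log N/\log\log N\rfloor$, distinguish between the cases:*

- *all pairs can be routed with congestion 1;*
- *the instance is $(c,N^{-\gamma/c})$-blocked.*

We may assume that $N$ is large. For any fixed $b>0$, choosing $\alpha\le\gamma/b$ gives

$$\delta:=N^{-\gamma/c}\le\log^{-b}N,\qquad\log N=\Theta(c\log c).\tag{4}$$

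Let BPQP denote bounded-error randomized quasi-polynomial time. In each proof below, $g$ and $r$ are polylogarithmic in $N$. The composition of Theorems 2.4 and 2.1 therefore runs in quasi-polynomial time.

**Theorem 2.5** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$. There is a constant $\eta>0$ such that no polynomial time algorithm distinguishes between the following cases for symmetric instances of size $n$ with two terminals per demand:*

- *all demands can be routed with congestion 1;*
- *at most half of the demands can be routed with congestion $\eta\sqrt{\log n/\log\log n}$.*

*If demands may have up to $\log n$ terminals, the same holds with congestion $\eta\log n/(\log\log n)^2$ in the second case.*

*Proof:* Take $b=2$ in (4), so that $\delta\le1/(8c)$. We apply Theorem 2.1 with $D=1$, and part (a) handles the first case.

For pairs, take $r=2$ and $g=2c$. The bound (1) is at most $1/4+1/4$, and

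$$\log n=O(c\log N)=O(c^2\log c).$$

Since $c\le\log N\le\log n$, this gives $c=\Omega(\sqrt{\log n/\log\log n})$.

For larger sets, take $g=1$ and let $r$ be the power of two with $4c\le r<8c$. Again (1) is at most $1/2$. Now

$$\log n=O(\log r\log N)=O(c\log^2c),$$

so $c=\Omega(\log n/(\log\log n)^2)$. Also $r\le\log N\le\log n$ for large $N$. ∎

Increasing the girth trades the congestion bound for a smaller fraction of served demands.

**Theorem 2.6** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix $0\le\beta<1/2$ and $0<\epsilon<1-2\beta$. Consider symmetric instances with two terminals per demand in which all demands can be routed with congestion 1. No polynomial time algorithm routes a $1/\log^{1-2\beta-\epsilon}n$ fraction of the demands of every such instance with congestion $O(\log^\beta n)$.*

*Proof:* Choose a rational $b>1$ such that $\beta'=1/(b+1)$ satisfies $\beta<\beta'<\beta+\epsilon/2$. Use this $b$ in (4), and apply Theorem 2.1 with $D=1$, $r=2$ and $g=\lceil\log^bN\rceil$. Then $\log n=O(\log^{b+1}N)$, so $\log N=\Omega(\log^{\beta'}n)$. In particular, $c$ eventually exceeds any constant multiple of $\log^\beta n$.

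If the one-way instance is routable, so is the symmetric instance. If it is blocked, (1) bounds the fraction that can be served with congestion $c$ by

$$3c\log^{-b}N=O(\log^{1-b}N)=O\big(1/\log^{1-2\beta'}n\big).$$

For large $n$ this is less than the fraction in the statement. The algorithm would therefore distinguish the two cases of Theorem 2.4. ∎

### 2.4 Application: Integral and Fractional Flows

By [13], a feasible symmetric flow exists whenever the capacity of every multicut exceeds the demand it separates by a sufficiently large polylogarithmic factor. The next theorem limits any integral version of this statement.

**Theorem 2.7** *For all positive integers $c$ and $D$ there is a symmetric instance, with two terminals per demand and*

$$\log n=O\big(c^2D\log(2cD)\big),$$

*that has a fractional routing of congestion at most $1/D$, while every routing of congestion at most $c$ serves at most half of the demands.*

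For $D=1$ this is an integrality gap of $\Omega(\sqrt{\log n/\log\log n})$. In general, the fractional routing shows that every multicut has at least $D$ edges for each pair that it separates. Thus, for every fixed $c$, a cut condition that guarantees congestion $c$ needs a slack of $\Omega(\log n/\log\log n)$.

We need blocked one-way instances with fractional congestion $1/D$. The following construction adapts the integrality gap of [6]. Convexity excludes unintended paths, and random sharing of edges forces congestion.

**Lemma 2.8** *For positive integers $c,D$ and $0<\delta\le1/2$, there is a $(c,\delta)$-blocked one-way instance of size $(cD/\delta)^{O(c)}$ that has a fractional routing of congestion at most $1/D$.*

*Proof:* Set

$$\rho=c+1,\quad m=D\rho,\quad h=\lceil2\rho/\delta\rceil,\quad q=hm,\quad L=q^{\rho+2},\quad K=4Lq^2.$$

Divide the *types* $1,\ldots,q$ into $h$ classes of size $m$. Let $P=\mathbb Z_K^2$. Type $a$ has step $u_a=(a,a^2)$ and offset $o_a=(2aLq,0)$.

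A *site* is a pair $(\tau,y)$ with $0\le\tau\le L$ and $y\in P$. Independently at each site, partition the types uniformly at random into groups of size $\rho$. For each group create a *shared edge* with two new endpoints. Let $e(\tau,y,a)$ be the shared edge of the group containing $a$. For all $\tau<L$, $y$ and $a$, add a *connector of type $a$* from the head of $e(\tau,y,a)$ to the tail of $e(\tau+1,y+u_a,a)$.

For each class $i$ and each $x\in P$, create a source-sink pair. For each type $a$ of class $i$, join the source to the tail of $e(0,x+o_a,a)$, and join the head of $e(L,x+o_a+Lu_a,a)$ to the sink. The path between them that uses only connectors of type $a$ is called *route $(a,x)$*.

Each pair has $m$ routes. A shared edge lies on $\rho$ routes, and every other edge lies on one. Giving every route weight $1/m$ yields fractional congestion $1/D$.

Next we show that a pair has no paths other than its routes. Suppose that a path leaves the source by the edge for type $a$, uses connectors of types $a_1,\ldots,a_L$, and enters the sink by the edge for type $b$. Then

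$$o_a+\sum_\tau u_{a_\tau}\equiv o_b+Lu_b\pmod K.$$

In each coordinate the two sides differ by less than $K$, so they are equal as integers. As $|\sum_\tau a_\tau-Lb|<Lq$, the first coordinate forces $a=b$. We get $\sum_\tau a_\tau=La$ and $\sum_\tau a_\tau^2=La^2$. Hence $\sum_\tau(a_\tau-a)^2=0$, and the path is a route.

Finally, fix a set of at least $\delta h|P|\ge2\rho|P|$ routes. The sites that they visit do not depend on the random partitions. Each route visits one site for each $\tau$, and each site is visited by at most one route of each type. For every $\tau$, therefore, at least $|P|/q$ sites are visited by $\rho$ or more of the chosen routes.

At such a site, the types of $\rho$ specified routes form a group with probability at least $q^{-\rho}$, and then a shared edge has congestion $c+1$. By independence, the chosen routes have congestion at most $c$ with probability at most

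$$\exp\big(-L|P|q^{-\rho-1}\big)=e^{-q|P|}.$$

There are only $2^{q|P|}$ sets of routes, so some choice of partitions gives a $(c,\delta)$-blocked instance. Its size is $O(LqK^2)=q^{O(c)}$. ∎

*Proof of Theorem 2.7:* Apply Lemma 2.8 with $\delta=1/(8cD)$, obtaining an instance with $\log N=O(c\log(2cD))$. Then apply Theorem 2.1 with $r=2$ and $g=2cD$. The bound (1) equals $1/2$, and $\log n=O(g\log N)$. ∎

## 3 Directed Multicuts

In this section edges have capacities and flows are fractional. A *multicut* is a set of edges. It *separates* a pair if its removal leaves the two terminals in different strongly connected components. Planarity and treewidth refer to the underlying undirected graph.

Our examples have *unit edges*, of capacity 1, and *free edges*, of infinite capacity. Any capacity larger than both the total demand and the number of unit edges would serve for the free edges. The *length* of a path is its number of unit edges.

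### 3.1 Minimum-ratio multicuts in planar graphs

Given a demand for each pair, let $z^*$ be the largest $z$ such that $z$ times every demand can be sent simultaneously in both directions. The *ratio* of a multicut is its capacity divided by the total demand that it separates.

**Theorem 3.1** *For every $m\ge2$ there is a planar instance of treewidth at most 3 and size $n=O(m^{2m})$ in which $z^*\le1/m$, while every multicut has ratio at least $1/2$. The gap is thus $\Omega(\log n/\log\log n)$.*

We define graphs $G_j$, each with a source and a sink. The graph $G_0$ is a single unit edge.

A *fan of order $j$* has a new source $s$, a new sink $t$, and $m$ copies of $G_{j-1}$, called its *children*. Let child $i$ have source $s_i$ and sink $t_i$. The fan has the free edges

$$s\to s_i,\qquad t_i\to t\quad(1\le i\le m),\qquad t_i\to s_{i+1}\quad(1\le i<m),\qquad t_m\to s.$$

It carries a symmetric demand of $m^{j-1}$ between $s_1$ and $t_m$. The graph $G_j$ consists of $m$ fans of order $j$ in series, with the sink of each identified with the source of the next. Our instance is $G_m$, with the demands of its fans of all orders. It has $m^{2m}$ unit edges.

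To draw a fan, put its children in a row, with $s$ above and $t$ below. Both $s$ and $t$ lie on the outer face, so $G_m$ is planar by induction.

For a tree decomposition of a fan, use a path of bags, each containing $s$, $t$ and two consecutive nodes of $s_1,t_1,\ldots,s_m,t_m$. Attach the decomposition of child $i$ at the bag containing $s_i,t_i$. Series composition is handled in the same way. Thus the treewidth is at most 3.

**Lemma 3.2** *In $G_m$ we have $z^*\le1/m$.*

*Proof:* A path can enter a fan or a copy of $G_j$ only at its source, and can leave it only at its sink. By induction, crossing a fan of order $j$ takes length at least $m^{j-1}$, and crossing $G_j$ takes length at least $m^j$.

Consider a fan of order $j$ and a simple path in $G_m$ from its node $s_1$ to its node $t_m$. If the path avoids the sink of the fan, it crosses all $m$ children. Otherwise, it crosses the first child and later leaves through the sink. To return, it must cross all later fans of the same copy of $G_j$, re-enter that copy at its source, and cross all earlier fans. In both cases its length is at least $m^j$.

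A flow of throughput $z$ therefore uses at least $zm^{2j-1}$ capacity on unit edges for the demand of this fan. The fan contains exactly $m^{2j-1}$ unit edges, and the fans of any one order partition the unit edges. Summing over the $m$ orders gives $zm\cdot m^{2m}\le m^{2m}$. ∎

**Lemma 3.3** *A set $F$ of unit edges separates demand at most $2|F|$.*

*Proof:* Let $C$ be a fan of order $j$ or a copy of $G_j$. Let $u(C)$ be the number of edges of $F$ in $C$, and let $d(C)$ be the separated demand of the fans contained in $C$. Call $C$ *broken* if $C-F$ has no source-sink path. We prove by induction that $d(C)\le2u(C)$, and that if $C$ is broken, then

$$d(C)\le2u(C)-\Big(2-\frac jm\Big)m^j.\tag{5}$$

Both claims hold for $G_0$.

Let $C$ be a fan with $b$ broken children. If $b=0$, its own demand is not separated, since $s_1$ and $t_m$ lie on a closed walk through the children and $s$. The first claim then follows by summing over the children. If $b\ge1$, then

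$$d(C)\le2u(C)-b\Big(2-\frac{j-1}m\Big)m^{j-1}+m^{j-1}.$$

This is at most $2u(C)$, because $j\le m$. The fan is broken exactly when $b=m$, and then the inequality is (5).

A copy of $G_j$ is broken exactly when one of its fans is. Both claims for it follow by summing over its fans. Taking $C=G_m$ proves the lemma. ∎

*Proof of Theorem 3.1:* A multicut containing a free edge has ratio at least 1. Lemma 3.3 bounds the ratio of all other multicuts, and Lemma 3.2 bounds the flow. ∎

### 3.2 Minimum multicuts in graphs of bounded treewidth

Closing the row of children into a ring gives up planarity, but makes every directed cycle long. This yields a gap for the minimum multicut problem. Let $\phi^*$ denote the maximum total value of a feasible symmetric multiflow between the given pairs.

**Theorem 3.4** *For every $m\ge2$ there is an instance of treewidth at most 4 and size $n=O(m^m)$ in which every multicut separating all pairs has capacity at least*

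$$(1-1/e)\,m\,\phi^*=\Omega(\log n/\log\log n)\,\phi^*.$$

*Proof:* Let $H_0$ be a unit edge. Form $H_j$ from a new source $s$, a new sink $t$, and $m$ children that are copies of $H_{j-1}$. Add the free edges $s\to s_i$, $t_i\to t$ and $t_i\to s_{i+1}$ for all $i$, with indices modulo $m$. Make $(s_1,s_2)$ a terminal pair. Our instance is $H_m$, with the pairs of all its copies.

The tree decomposition is built as for a fan, with $s_1$ added to every bag of the path. It has width at most 4.

Take any directed cycle, and a smallest copy of some $H_j$ that contains it. The cycle avoids the source and sink of this copy and is not contained in one child. It therefore goes around the ring and crosses all $m$ children, so it has length at least $m$. Every route of a symmetric flow contains a directed cycle. Since there are $m^m$ unit edges, $\phi^*\le m^{m-1}$.

Now let $F$ be a set of unit edges that separates all pairs. In each copy of $H_j$ with $j\ge1$, it must destroy all source-sink paths of some child, since otherwise the ring keeps $s_1$ and $s_2$ strongly connected. Every unit edge of that child lies on a source-sink path whose other edges are free. Hence $F$ contains all unit edges of the child.

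By induction, at most $(m-1)^j$ unit edges of any copy of $H_j$ lie outside $F$. Consequently,

$$|F|\ge m^m-(m-1)^m\ge(1-1/e)\,m^m\ge(1-1/e)\,m\,\phi^*.\qquad∎$$

Every feedback arc set of $H_m$ separates all pairs, while weight $1/m$ on each unit edge is a fractional feedback arc set. The same gap therefore holds for the cycle relaxation of weighted feedback arc set in graphs of treewidth 4.
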